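# Generating morphisms of open games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which morphisms of open games can be pasted together from small ones. Our games, including auxiliary ones, are built from arbitrary lenses and finite utility-maximising decisions, with pure strategies. The *width* of a morphism is the least $m$ for which it is generated, in Hedges' symmetric monoidal double category, by morphisms with at most $m$ decisions on each side. We prove that a state has width at most one exactly when it is reached by iterated elimination of strategies. Every state, and so every pure Nash equilibrium of a finite game with any number of players, has width at most two. The same bound holds for all morphisms out of a game whose target has one outcome. With two outcomes there is no bound: for each $n\ge2$, a unanimity vote gives a morphism of width exactly $n$, by an argument in the style of Arrow's theorem.

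## I. Introduction

Compositional game theory [9] assembles games from two kinds of part: decisions, which maximise a utility, and lenses, which carry moves forwards and payoffs backwards. Hedges [11] added a second dimension, consisting of morphisms between open games that preserve best responses. A Nash equilibrium becomes a *state*, a morphism out of the trivial game. The aim stated there is to conduct game-theoretic arguments by pasting morphisms into surface diagrams.

This raises a question about generators. Games need only parts with at most one decision, but how large must the parts of a morphism be? Backward induction pastes together states of single decisions. The equilibrium of the bimatrix game in [11], on the other hand, is supplied as an indivisible piece. The Nash condition is circular, since each player's choice is justified by all the others. One might therefore expect some equilibria of $n$ players to need a piece with $n$ decisions.

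In this paper we answer the question for games whose decisions are finite. Pieces with one decision generate exactly the states that can be reached by iterated elimination (theorem 1). Pieces with two decisions generate every state (theorem 2). The circularity among $n$ players can be transferred, two decisions at a time, to a pair of auxiliary players in a $2\times2$ coordination game. We count only decisions and place no bound on lenses, so these results concern the structure of proofs and not their computational cost.

The bound of two extends to every morphism out of a game whose target has a single outcome. It fails as soon as there are two outcomes. For every $n\ge2$ we give a morphism that is generated by pieces with $n$ decisions and not by pieces with $n-1$ (theorem 3). Thus equilibria have generators of bounded size, while morphisms in general do not.

The closest earlier results are in [11], where states are composed sequentially and in parallel, and subgame perfect equilibria of sequential games are identified with $\odot$-separable states. Other work uses morphisms to treat repeated games [10], or reorganises the construction of open games [3, 7]. I know of no previous completeness theorem or lower bound for pastings of these morphisms. Capucci and Myers [8] give sound double-categorical rules for the related problem of assume-guarantee reasoning about machines. Obtaining completeness by adding auxiliary components is an idea from program verification [1, 13]. The lower bound in theorem 3 adapts the pivotal voter argument [4] for the theorems of Arrow and Wilson [2, 15].

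## II. Open games and their morphisms

The material in this section is from [11].

**Definition 1.** A **diset** is a pair of sets. A **lens** $\lambda:(X,S)\to(Y,R)$ has a view function $v_\lambda:X\to Y$ and an update function $u_\lambda:X\times R\to S$. Lenses compose by
$$v_{\mu\circ\lambda}=v_\mu\circ v_\lambda,\qquad u_{\mu\circ\lambda}(x,q)=u_\lambda(x,u_\mu(v_\lambda(x),q)).$$

Componentwise products make lenses a symmetric monoidal category, with unit $I=(1,1)$. We identify lenses $I\to(X,S)$ with **histories** $h\in X$, and lenses $(Y,R)\to I$ with **continuations** $k:Y\to R$.

**Definition 2.** An **open game** $\mathcal G:\Phi\nrightarrow\Psi$ has a set $\Sigma(\mathcal G)$ of profiles and a lens $\mathcal G(\sigma):\Phi\to\Psi$ for each profile. For each **context**, meaning a history $h$ of $\Phi$ and a continuation $k$ of $\Psi$, it also has a set $\mathbf B_{\mathcal G}(h,k,\sigma)\subseteq\Sigma(\mathcal G)$ of best responses to $\sigma$.

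If the target is $\Psi=(Y,R)$, we call the elements of $Y$ **outcomes**. The sequential composite $\odot$ and the tensor $\otimes$ take the product of the sets of profiles, and respectively compose and tensor the lenses. Their best responses are
$$\mathbf B_{\mathcal H\odot\mathcal G}(h,k,(\sigma,\tau))=\mathbf B_{\mathcal G}(h,k\circ\mathcal H(\tau),\sigma)\times\mathbf B_{\mathcal H}(\mathcal G(\sigma)\circ h,k,\tau),$$
$$\mathbf B_{\mathcal G_1\otimes\mathcal G_2}(h,k,\sigma)=\mathbf B_{\mathcal G_1}(h_1,k(-,y_2)_1,\sigma_1)\times\mathbf B_{\mathcal G_2}(h_2,k(y_1,-)_2,\sigma_2),$$
where $y_i=v_{\mathcal G_i(\sigma_i)}(h_i)$.

A lens is regarded as an open game with one profile, which is always a best response. The identity lens gives the game $\mathfrak u(\Phi)$. The **decision** $\mathcal D_{X,Y}:(X,1)\nrightarrow(Y,\mathbb R)$ has as profiles the functions $X\to Y$, each acting as its own view function. A profile $\sigma'$ is a best response when $\sigma'(h)$ maximises $k$.

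**Definition 3.** Let $\mathcal G:\Phi\nrightarrow\Psi$ and $\mathcal G':\Phi'\nrightarrow\Psi'$. A **morphism** $\alpha:\mathcal G\to\mathcal G'$ is given by lenses $\mathfrak s(\alpha):\Phi'\to\Phi$ and $\mathfrak t(\alpha):\Psi'\to\Psi$ and a **strategy map** $F:\Sigma(\mathcal G)\to\Sigma(\mathcal G')$ such that, for all $\sigma,h,k$,
$$\mathcal G(\sigma)\circ\mathfrak s(\alpha)=\mathfrak t(\alpha)\circ\mathcal G'(F\sigma),$$
$$F\big(\mathbf B_{\mathcal G}(\mathfrak s(\alpha)\circ h,k,\sigma)\big)\subseteq\mathbf B_{\mathcal G'}(h,k\circ\mathfrak t(\alpha),F\sigma).$$
It is **globular** if both lenses are identities.

These are the 2-cells of a symmetric monoidal pseudo double category [11, theorem 1]. Vertical composition $\circ$ and tensor are componentwise. The horizontal composite $\beta\odot\alpha$ exists when $\mathfrak t(\alpha)=\mathfrak s(\beta)$, and its strategy map is the product of the two strategy maps. By the **structure isomorphisms** we mean the associators and unitors of $\odot$ and $\otimes$, the symmetry, the interchangers, and their inverses.

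A **state** of $\mathcal G$ is a pair $(e,k)$ with $e\in\mathbf B_{\mathcal G}(h,k,e)$ for every history $h$. States correspond to morphisms $\alpha:\mathfrak u(I)\to\mathcal G$, where $\mathfrak t(\alpha)=k$ and the strategy map picks out $e$ [11, theorem 2]. The states of $\bigotimes_i\mathcal D_{1,Y_i}$ over $k$ are the pure Nash equilibria of the normal form game with payoff function $k$ [11, theorem 3].

## III. The width of a morphism

**Definition 4.** A **diagram** is a well-typed term built by $\odot$ and $\otimes$ from lenses and from decisions $\mathcal D_{X,Y}$ with $X,Y$ finite and nonempty. A morphism of diagrams is a morphism between the open games that they denote.

If $A$ is the set of occurrences of decisions in $\mathcal G$, we identify $\Sigma(\mathcal G)$ with the product $\prod_{i\in A}\Sigma_i$ of their strategy sets. For $K\subseteq A$ we put $\Sigma_K=\prod_{i\in K}\Sigma_i$.

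**Definition 5.** Let $\mathbf W_m$ be the least class of morphisms of diagrams that is closed under $\circ$, $\odot$ and $\otimes$ and contains

- the identities and structure isomorphisms;
- every morphism whose domain and codomain each have at most $m$ decisions.

The **width** of $\alpha$ is the least $m$ with $\alpha\in\mathbf W_m$.

A pasting may pass through diagrams with many more decisions than its domain and codomain. Our first step is to reduce to globular morphisms. By definition 3, the strategy map of $\alpha:\mathcal G\to\mathcal G'$ also defines a globular morphism
$$\overline\alpha:\mathcal G\odot\mathfrak s(\alpha)\to\mathfrak t(\alpha)\odot\mathcal G'.$$

**Proposition 1.** *The morphisms $\alpha$ and $\overline\alpha$ have the same width.*

*Proof.* A lens $\lambda:\Phi'\to\Phi$ gives morphisms $\varepsilon_\lambda:\mathfrak u(\Phi)\to\lambda$ and $\eta_\lambda:\lambda\to\mathfrak u(\Phi')$, whose components $(\mathfrak s,\mathfrak t)$ are $(\lambda,\mathrm{id})$ and $(\mathrm{id},\lambda)$. They involve no decisions. Up to unitors,
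$$\overline\alpha=\varepsilon_{\mathfrak t(\alpha)}\odot\alpha\odot\eta_{\mathfrak s(\alpha)},\qquad
\alpha=(\eta_{\mathfrak t(\alpha)}\odot\mathrm{id})\circ\overline\alpha\circ(\mathrm{id}\odot\varepsilon_{\mathfrak s(\alpha)}).\qquad\square$$

Write $\mathcal G\equiv\mathcal G'$ if there is a globular isomorphism that lies in $\mathbf W_1$ together with its inverse, and whose strategy map only reindexes along a bijection of decisions. Write $\mathcal D^A=\bigotimes_{i\in A}\mathcal D_{1,\Sigma_i}$.

**Proposition 2.** *Let $\mathcal G:\Phi\nrightarrow\Psi$ be a diagram whose decisions $A$ are listed in any order. There is a lens $L:\Phi\otimes(\Sigma_A,\mathbb R^A)\to\Psi$ such that*
$$\mathcal G\equiv L\odot(\mathfrak u(\Phi)\otimes\mathcal D^A),$$
*by the identity on profiles.*

*Proof.* Deferred to the appendix. $\square$

We call this a **normal form** of $\mathcal G$. Let $p(h,\sigma)$ be the view function of $L$. Let $o(h,\sigma,r)$ and $q_i(h,\sigma,r)$ be the components of its update function that return to $\Phi$ and to decision $i$. The definitions of $\odot$ and $\otimes$ give $\mathbf B_{\mathcal G}=\prod_iB_i$, where
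$$B_i(h,k,\sigma)=\operatorname*{arg\,max}_{s\in\Sigma_i}\ q_i\big(h,(s,\sigma_{-i}),k(p(h,(s,\sigma_{-i})))\big).\tag{1}$$
Each $B_i$ is nonempty and independent of $\sigma_i$.

**Definition 6.** A function $F:\prod_{i\in A}\Sigma_i\to\prod_{i\in A'}\Sigma'_i$ is **$m$-local** if, after renaming indices, $A=J\sqcup K$ and $A'=J'\sqcup K$ with $|J|,|J'|\le m$, and $F=f\times\mathrm{id}_{\Sigma_K}$ for some $f:\Sigma_J\to\Sigma'_{J'}$.

Because the sets $B_i$ are nonempty, such an $F$ preserves best responses to $\sigma$ in a given context exactly when
$$f\Big(\prod_{j\in J}B_j(\sigma)\Big)\subseteq\prod_{j\in J'}B'_j(F\sigma)\quad\text{and}\quad B_i(\sigma)\subseteq B'_i(F\sigma)\ \text{ for }i\in K.\tag{2}$$

Both of our lower bounds start from the following fact.

**Proposition 3.** *If $\alpha\in\mathbf W_m$, then $\overline\alpha$ is a vertical composite of globular morphisms of diagrams whose strategy maps are $m$-local.*

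*Proof.* Deferred to the appendix. $\square$

## IV. Networks

When the target has one outcome, proposition 3 has a converse and payoffs can be forgotten.

**Definition 7.** A **network** over a set $C$ consists of

- a finite set of players, each with a finite nonempty set $\Sigma_i$;
- for each $c\in C$ and $\sigma\in\prod_i\Sigma_i$, nonempty **response sets** $B_i(c,\sigma)\subseteq\Sigma_i$, with $B_i$ independent of $\sigma_i$.

Put $B=\prod_iB_i$. A **homomorphism** of networks over $C$ is a function $F$ on profiles with $F(B(c,\sigma))\subseteq B'(c,F\sigma)$ for all $c,\sigma$. It is **$m$-decomposable** if it is a composite of $m$-local homomorphisms.

Networks are a nondeterministic form of automata networks [6], in which no node reads itself. The **empty network** has no players and one profile. By (1), a diagram $(X,S)\nrightarrow(1,R)$ determines a network over its set of contexts $X\times R$.

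**Proposition 4.** *Let $m\ge1$. A globular morphism between diagrams $(X,S)\nrightarrow(1,R)$ has width at most $m$ if and only if its strategy map is $m$-decomposable.*

*Proof.* Deferred to the appendix. $\square$

Together with proposition 1, this applies to any state $(e,k)$ of any diagram $\mathcal G$. The relevant homomorphism goes from the empty network to the network of $k\odot\mathcal G$, and picks out $e$.

## V. States of width one

**Definition 8.** A **box** in a network is a product of nonempty subsets of the $\Sigma_i$. For boxes $\Delta\subseteq\Gamma$, write $\Gamma\rightsquigarrow\Delta$ if $\Delta$ meets $B(c,\sigma)$ for every $c\in C$ and $\sigma\in\Gamma$. A profile $e$ is **reached by elimination** if there is a chain
$$\prod_i\Sigma_i=\Gamma_0\rightsquigarrow\Gamma_1\rightsquigarrow\dots\rightsquigarrow\Gamma_r=\{e\}.$$

So a player may discard strategies provided that some best response to each remaining profile is kept. The requirement to keep at least one best response also underlies Voorneveld's prep sets [14]. With one context and unique best responses, definition 8 says that $e$ is the only point-rationalisable profile in the sense of Bernheim [5].

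**Theorem 1.** *A state $(e,k)$ of a diagram $\mathcal G$ has width at most $1$ if and only if $e$ is reached by elimination in the network of $k\odot\mathcal G$.*

*Proof.* We use proposition 4 in both directions.

Suppose that $\Gamma\rightsquigarrow\Delta$. Every box between $\Delta$ and $\Gamma$ carries a network, obtained by intersecting the response sets with its factors. Inclusions between these networks are homomorphisms. Enlarging one factor at a time shows that $\Delta\to\Gamma$ is $1$-decomposable. The network on $\{e\}$ is obtained from the empty network by adding one player at a time. Hence an elimination chain gives width at most $1$.

For the converse, the profile of the empty network is reached by elimination. It therefore suffices to show that a $1$-local homomorphism $F:\Sigma\to\Sigma'$ preserves this property. Such a map sends boxes to boxes, and $\Gamma\rightsquigarrow\Delta$ implies $F\Gamma\rightsquigarrow F\Delta$.

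It remains to check that $\Sigma'\rightsquigarrow F\Sigma$. This is immediate if $J'$ is empty, so let $J'=\{j\}$. Given $c$ and $\sigma'\in\Sigma'$, choose $\sigma$ with $\sigma_K=\sigma'_K$, and choose $\tau\in B(c,\sigma)$. Then
$$(F\tau)_j\in B'_j(c,F\sigma)=B'_j(c,\sigma'),$$
because $F\sigma$ and $\sigma'$ agree away from $j$. All other factors of $F\Sigma$ are full, so $F\Sigma$ meets $B'(c,\sigma')$. $\square$

Subgame perfect equilibria of finite sequential games have width at most one, since they are $\odot$-separable [11, theorem 4]. So does the equilibrium of the bimatrix subgame of the market entry game in [11]. Accommodating is dominant for the entrant, after which the incumbent's choice is determined.

Now consider the **coordination game**, in which two players choose a bit and each wishes to match the other. Every strategy is the unique best response to something, so nothing can be eliminated. Both equilibria have width two.

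Theorem 1 depends on the auxiliary decisions being finite. The next construction resembles the integer games of implementation theory [12].

**Proposition 5.** *If intermediate diagrams may also contain $\mathcal D_{1,\mathbb N}$, then every state of a diagram is generated by morphisms with at most one decision on each side.*

*Proof.* Deferred to the appendix. $\square$

In the rest of the paper all decisions are finite.

## VI. Morphisms of width two

**Proposition 6.** *Let $N$ be a network with $n\ge1$ players, and suppose that $e\in B(c,e)$ for every $c$. The homomorphism from the empty network that picks out $e$ is a composite of $O(n)$ homomorphisms that are $2$-local. The intermediate networks have at most $2n+2$ players, each with at most $1+\max_i|\Sigma_i|$ strategies.*

*Proof.* Deferred to the appendix. $\square$

The idea is to give each player a deputy who can override that player's choice. Two further players form a latch, which closes if any original player departs from $e$, and then stays closed. While it is closed the deputies play the game and the original players are indifferent. Using $2$-local steps, we arrange that a departure from $e$ counts as having closed the latch already.

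After this change, $e_i$ is always a best response for the original player $i$. Either the others play $e_{-i}$, or the latch counts as closed. The original players can therefore be removed one at a time. The latch is then a coordination game, and its equilibrium $(0,0)$ is the only two-player equilibrium that the construction introduces.

Applying proposition 6 with parameters gives a stronger statement.

**Proposition 7.** *Every homomorphism of networks is $2$-decomposable.*

*Proof.* Deferred to the appendix. $\square$

**Theorem 2.** *Let $\alpha:\mathcal G\to\mathcal G'$ be a morphism of diagrams, where the target of $\mathcal G$ has one outcome. Then $\alpha$ has width at most $2$. In particular every state of every diagram has width at most $2$, and this bound is attained.*

*Proof.* The domain and codomain of $\overline\alpha$ both have the target of $\mathcal G$, so propositions 1, 4 and 7 apply. States are the case $\mathcal G=\mathfrak u(I)$. The coordination game attains the bound by theorem 1. $\square$

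## VII. Example: Unanimity voting

The proof of theorem 2 uses auxiliary players who compute best responses without affecting play. With several outcomes this is no longer always possible. By (1), each strategy of a decision is evaluated using the continuation at just one outcome. We now turn that restriction into a lower bound.

Fix $n\ge2$, let $\mathbf 0,\mathbf 1\in\mathbb R^n$ be the constant vectors, and put
$$U=\Big\{a\in\mathbb R^n:\sum_ja_j=n\Big\}\cup\{\mathbf 0\},\qquad V=\Big\{b\in\mathbb R^n:\sum_jb_j=0\Big\}\cup\{\mathbf 1\}.$$
We need two properties of these sets.

- For $a\in U$ and $b\in V$, the inequality $\sum_jb_j>\sum_ja_j$ holds exactly when $(a,b)=(\mathbf 0,\mathbf 1)$.
- For every proper subset $T\subset\{1,\dots,n\}$, both $U$ and $V$ project onto $\mathbb R^T$.

Fix surjections $\mathbb R\to U$ and $\mathbb R\to V$. A continuation $k:\{0,1\}\to\mathbb R$ then determines $a\in U$ from $k(0)$ and $b\in V$ from $k(1)$. We read these as the utilities of $n$ voters for the two outcomes. Define two diagrams $I\nrightarrow(\{0,1\},\mathbb R)$ in normal form.

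- The **committee** $\mathcal C_n$ has $n$ binary decisions $\sigma_j$, and its outcome is $\bigvee_j\sigma_j$. Voter $j$ receives $a_j$ at outcome $0$ and $b_j$ at outcome $1$.
- The **planner's game** $\mathcal P_n$ has two binary decisions, and its outcome is their disjunction. The first decision, the planner, receives $\sum_ja_j$ at outcome $0$ and $\sum_jb_j$ at outcome $1$. The second always receives $0$.

**Proposition 8.** *The function $F(\sigma)=(\bigwedge_j\sigma_j,\bigvee_j\sigma_j)$ defines a globular morphism $\upsilon_n:\mathcal C_n\to\mathcal P_n$.*

*Proof.* It preserves the outcome, which gives the first axiom. If $\sigma\ne\mathbf 0$, both decisions of $\mathcal P_n$ are indifferent at $F\sigma$, so every profile is a best response.

Let $\sigma'$ be a best response to $\mathbf 0$. If $\sigma'=\mathbf 1$, then $b_j\ge a_j$ for all $j$, and $1$ is optimal for the planner. Otherwise $a_j\ge b_j$ for some $j$. Then $(a,b)\ne(\mathbf 0,\mathbf 1)$, and $0$ is optimal for the planner. $\square$

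The morphism $\upsilon_n$ expresses that, on this domain, unanimity rule maximises total utility. We show that fewer than $n$ votes cannot be aggregated by a maximiser except dictatorially.

**Definition 9.** A **chooser** is a finite nonempty set $Z=Z_0\sqcup Z_1$ with payoffs $Z_0\times U\to\mathbb R$ and $Z_1\times V\to\mathbb R$. An element is **optimal** at $(a,b)$ if it has greatest payoff, where $Z_0$ is evaluated at $a$ and $Z_1$ at $b$.

Let $g_j(a,b)$ be $1$ if $b_j>a_j$ and $0$ otherwise, and let $g_T=(g_j)_{j\in T}$. A chooser is **controlled** by $T$ if there is $s:\{0,1\}^T\to Z$ such that $s(g_T(a,b))$ is optimal at every $(a,b)$. It is **dictated** if it is controlled by a set with at most one element.

**Proposition 9.** *A chooser controlled by a proper subset of $\{1,\dots,n\}$ is dictated.*

*Proof.* Deferred to the appendix. $\square$

**Theorem 3.** *For every $n\ge2$, the morphism $\upsilon_n$ has width exactly $n$. Hence all the inclusions $\mathbf W_1\subset\mathbf W_2\subset\cdots$ are strict, already for globular morphisms between diagrams $I\nrightarrow(\{0,1\},\mathbb R)$.*

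*Proof.* Each side has at most $n$ decisions, so the width is at most $n$. Suppose it is at most $n-1$. By proposition 3 there is a factorisation
$$\mathcal C_n=\mathcal G_0\to\mathcal G_1\to\dots\to\mathcal G_r=\mathcal P_n$$
into globular morphisms with $(n-1)$-local strategy maps. Let $\tau^t$ be the image of $\mathbf 0$ in $\Sigma(\mathcal G_t)$.

Using sections of the two surjections, choose continuations $k_{a,b}$ that determine $(a,b)$, with $k_{a,b}(0)$ depending only on $a$ and $k_{a,b}(1)$ only on $b$. For a decision $i$ of $\mathcal G_t$, partition its strategies by the outcome they produce against $\tau^t_{-i}$. By (1), this makes $i$ a chooser whose optimal elements are $B_i(*,k_{a,b},\tau^t)$.

We claim that all these choosers are dictated. In $\mathcal G_0$, voter $j$ is controlled by $\{j\}$. Consider a step $f\times\mathrm{id}_{\Sigma_K}$. By (2), the decisions in $K$ remain dictated. Let $T$ consist of the dictators of the decisions in $J$, so that $|T|\le n-1$. Applying $f$ to their chosen optimal elements shows, again by (2), that each decision in $J'$ is controlled by $T$. It is dictated by proposition 9, which proves the claim.

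In particular the planner is dictated at $\tau^r=(0,0)$. At $(a,b)=(\mathbf 0,\mathbf 1)$, every $g_j$ is $1$ and the planner's only optimal choice is $1$. But for each $j$ there are $a,b$ with sums $n$ and $0$ and with $b_j>a_j$. There $g_j$ is again $1$, and the only optimal choice is $0$. This is a contradiction. $\square$

## Appendix

***Proof (proposition 2).*** The relation $\equiv$ is a congruence for $\odot$ and $\otimes$, and a diagram without decisions is equivalent to the lens it denotes. The globular structure isomorphisms give the associativity, unit and interchange laws modulo $\equiv$.

Let $\alpha$ be an associator, unitor or symmetry for $\otimes$. Then $\overline\alpha\in\mathbf W_0$ by proposition 1. Its inverse is also in $\mathbf W_0$, being obtained from $\overline{\alpha^{-1}}$ by composing horizontally with lenses on both sides. The resulting equivalences say that the structure lenses are natural with respect to all diagrams. So diagrams modulo $\equiv$ form a symmetric monoidal category, with coherence inherited from lenses. Each of these equivalences matches decisions in the evident way. We now suppress associators and unitors and argue by induction on the diagram.

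A lens is already in normal form. For a decision,
$$\mathcal D_{X,Y}\equiv L\odot(\mathfrak u(X,1)\otimes\mathcal D_{1,Y^X}),$$
where $L$ has view $(x,\sigma)\mapsto\sigma(x)$ and returns the payoff unchanged. Indeed, a function $\sigma'$ maximises $k(\sigma'(h))$ exactly when $\sigma'(h)$ maximises $k$, and both sides have one decision.

For a sequential composite of normal forms, use the interchange law
$$(\mathfrak u\otimes\mathcal D^{A'})\odot L\equiv(L\otimes\mathfrak u)\odot(\mathfrak u\otimes\mathcal D^{A'}).$$
The two lenses then combine into one, and the two layers of decisions into $\mathfrak u(\Phi)\otimes\mathcal D^A\otimes\mathcal D^{A'}$.

For a tensor of normal forms, interchange gives
$$(L\otimes L')\odot(\mathfrak u(\Phi)\otimes\mathcal D^A\otimes\mathfrak u(\Phi')\otimes\mathcal D^{A'}).$$
Naturality of the symmetry moves $\mathfrak u(\Phi')$ past $\mathcal D^A$, at the cost of a symmetry lens that is absorbed into $L\otimes L'$. The same argument reorders the decisions. $\square$

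***Proof (proposition 3).*** We use induction on the definition of $\mathbf W_m$. Identities and structure isomorphisms have $0$-local strategy maps. The other generators have $m$-local strategy maps, with $K$ empty.

If a globular morphism has an $m$-local strategy map, then so do its horizontal composite and its tensor with an identity, since the new decisions can be added to $K$. Rebracketing, interchange and combining adjacent lenses are globular and $0$-local. Up to these operations we have the following factorisations.

For $\alpha:\mathcal G\to\mathcal G'$ and $\beta:\mathcal G'\to\mathcal G''$, the morphism $\overline{\beta\circ\alpha}$ is
$$\mathcal G\odot\mathfrak s(\alpha)\odot\mathfrak s(\beta)\to\mathfrak t(\alpha)\odot\mathcal G'\odot\mathfrak s(\beta)\to\mathfrak t(\alpha)\odot\mathfrak t(\beta)\odot\mathcal G''.$$
For $\beta:\mathcal H\to\mathcal H'$ with $\mathfrak s(\beta)=\mathfrak t(\alpha)$, the morphism $\overline{\beta\odot\alpha}$ is
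$$\mathcal H\odot\mathcal G\odot\mathfrak s(\alpha)\to\mathcal H\odot\mathfrak s(\beta)\odot\mathcal G'\to\mathfrak t(\beta)\odot\mathcal H'\odot\mathcal G'.$$
Finally, $\overline{\alpha\otimes\beta}$ is $(\mathrm{id}\otimes\overline\beta)\circ(\overline\alpha\otimes\mathrm{id})$. In each case the two factors are $\overline\alpha$ and $\overline\beta$ combined with identities, so the inductive hypothesis applies. $\square$

***Proof (proposition 4).*** The forward implication is proposition 3. For the converse, let $N_0\to\dots\to N_r$ be a factorisation into $m$-local homomorphisms over $C=X\times R$.

A normal form with target $(1,R)$ is specified by functions $q_i:C\times\Sigma\to\mathbb R$ and $o:C\times\Sigma\to S$. For $N_0$ and $N_r$, use normal forms of the given diagrams. For each intermediate network, let $q_i(c,\sigma)$ be $1$ if $\sigma_i\in B_i(c,\sigma)$ and $0$ otherwise, and pull $o$ back from $N_r$. By (1), this normal form has the required network. The function $o$ of $N_0$ is also pulled back from $N_r$, by the first axiom of the given morphism. Hence every step is a globular morphism of normal forms. It suffices to treat a single step $F=f\times\mathrm{id}_{\Sigma_K}:\mathcal E\to\mathcal E'$.

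Suppose first that $q_i(c,\sigma)=q'_i(c,F\sigma)$ for all $i\in K$. By reordering and interchange,
$$\mathcal E\equiv\mathcal E_J\odot(\mathfrak u\otimes\mathcal D^K),\qquad\mathcal E'\equiv\mathcal E'_{J'}\odot(\mathfrak u\otimes\mathcal D^K),\tag{3}$$
where $\mathcal E_J$ and $\mathcal E'_{J'}$ have type $(X\times\Sigma_K,S\times\mathbb R^K)\nrightarrow(1,R)$ and have decisions $J$ and $J'$. Then $f$ is a globular morphism $\mathcal E_J\to\mathcal E'_{J'}$. Its first axiom is the preservation of $o$ and of the $q_i$ for $i\in K$, and its second is the first half of (2). It is a generator of $\mathbf W_m$, so $F\in\mathbf W_m$.

In general, first replace $q_i(c,\sigma)$ by $q'_i(c,F\sigma)$, for one $i\in K$ at a time. This changes the response set of $i$ to $B'_i(c,F\sigma)$, which contains the old one by (2). So the identity on profiles is a morphism of the kind just treated, with $J=J'=\{i\}$. After these replacements the first case applies to $F$. $\square$

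***Proof (proposition 5).*** Let the state be $(e,k)$ and put $k\odot\mathcal G$ in normal form. Working backwards, replace each decision $i$ in turn by $\mathcal D_{1,\mathbb N}$, with the constant strategy map $\mathbb N\to\Sigma_i$ of value $e_i$. Pull back $o$ and the other payoffs along this map. Give the new strategy $t\in\mathbb N$ payoff $0$ if the other strategies, read through the constant maps introduced so far, are $e_{-i}$. Give it payoff $t$ otherwise.

In the first case $e_i$ is a best response of the old decision. In the second case the new decision has no best response. So the constant map is a globular morphism between the one-decision factors in (3).

When all decisions have been replaced, all payoffs are $0$. Each decision can then be fixed at $0$ by a morphism from a factor with no decisions. What remains is the lens $k\circ\mathcal G(e)$, and the formulas in the proof of proposition 1 recover the state. $\square$

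***Proof (proposition 6).*** We work backwards from $N$ and suppress the parameter $c$. Choose $\beta_i(x)\in B_i(x)$, independently of $x_i$, such that $\beta_i(x)=e_i$ whenever $x_{-i}=e_{-i}$. A superscript $+$ denotes a response, and $[P]$ denotes the truth value of $P$. Enlarging response sets is a $0$-local homomorphism.

*Step 1: deputies and latch.* The network $N_1$ has players $x_i\in\Sigma_i$ and $w_i\in\Sigma_i\sqcup\{\bot\}$ for $1\le i\le n$, and $\ell_0,\ell_1\in\{0,1\}$. Put $d_i=w_i$ if $w_i\ne\bot$, and $d_i=x_i$ otherwise. The responses are as follows.

| | $\ell_0\wedge\ell_1=1$ | otherwise |
|---|---|---|
| $x_i^+$ | arbitrary | $\beta_i(d)$ |
| $w_i^+$ | $\beta_i(d)$ | $\bot$ |

In both cases,
$$\ell_b^+=\ell_{1-b}\vee[x\ne e]\qquad(b=0,1).$$
No player reads its own coordinate, so this is a network.

The map $d:N_1\to N$ is $2$-decomposable. First make $\ell_0$ and $\ell_1$ indifferent. The other players now read $(x_i,w_i)$ only through $d_i$, and $d_i^+=\beta_i(d)$ in both columns. So we can merge each pair $(x_i,w_i)$ into one player $d_i$ with response $\beta_i(d)$. Finally delete the latch, which nobody now reads, and enlarge the response sets to $B_i$.

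The next two steps use the following observation. Let $M'$ and $M$ be networks with the same players and strategy sets. Suppose that a map $\theta$ on profiles fixes every profile that occurs as a response in $M$, and that
$$B^{M'}(\sigma)\subseteq B^M(\theta\sigma)\quad\text{for all }\sigma.\tag{4}$$
Then $\theta:M'\to M$ is a homomorphism, and every response in $M'$ is a response in $M$.

*Step 2: an open latch hides the deputies.* Let $\mu_{i,b}$ be the $2$-local map that replaces $w_i$ by $\bot$ when $\ell_b=0$. In $N_1$, a response with $w_i^+\ne\bot$ occurs only when $\ell=(1,1)$, and then $\ell^+=(1,1)$. So each $\mu_{i,b}$ fixes all responses.

For each of the $2n$ pairs $(i,b)$ in turn, define a new network by equality in (4), with $\theta=\mu_{i,b}$. No player comes to read itself, because the latch does not read $w$ and $w_i$ does not read $w_i$. Call the final network $N_2$. Its rules are those of $N_1$, except that the entry $\beta_i(d)$ for $x_i^+$ has become $\beta_i(x)$.

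*Step 3: a departure counts as a closed latch.* In $N_2$, every response with $x^+\ne e$ has $\ell^+=(1,1)$. This is clear if $\ell=(1,1)$. Otherwise $\beta(x)=x^+\ne e$, so $x\ne e$, and again $\ell^+=(1,1)$. Hence all responses are fixed by the $2$-local map
$$\rho_{i,b}:\ \ell_b\mapsto\ell_b\vee[x_i\ne e_i].$$

For a set $T$ of pairs $(i,b)$, put
$$\ell_b^T=\ell_b\vee\bigvee_{j:(j,b)\in T}[x_j\ne e_j],$$
and let $\ell_b^{T,i}$ be the same expression with $j=i$ omitted. Define a network $N^T$ by these rules:

- $x_i^+$ is arbitrary if $\ell_0^{T,i}\wedge\ell_1^{T,i}=1$, and is $\beta_i(x)$ otherwise;
- $w_i^+$ is $\beta_i(d)$ if $\ell_0^T\wedge\ell_1^T=1$, and is $\bot$ otherwise;
- $\ell_b^+=\ell_{1-b}\vee[x\ne e]$.

Again no player reads itself, and $N^\emptyset=N_2$. For $(i,b)\notin T$, condition (4) holds with $M'=N^{T\cup\{(i,b)\}}$, $M=N^T$ and $\theta=\rho_{i,b}$. Indeed, the response sets are equal for every player except possibly $x_i$. For $x_i$, applying $\rho_{i,b}$ can only raise $\ell_b^{T,i}$, and this can only enlarge the response set. So each $\rho_{i,b}$ is a homomorphism. Let $N_3$ be the network in which $T$ contains all $2n$ pairs.

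*Step 4: removing the players.* In $N_3$, the strategy $e_i$ is always a response of $x_i$. If $x_{-i}\ne e_{-i}$ then $x_i^+$ is arbitrary, and otherwise $\beta_i(x)=e_i$. We may therefore fix $x_i=e_i$ and remove that player: the inclusion of the smaller network is a $1$-local homomorphism. Do this for every $i$.

The latch now obeys $\ell_b^+=\ell_{1-b}$, whatever the value of $w$. Fixing $\ell=(0,0)$ is therefore a $2$-local homomorphism. After this $w_i^+=\bot$ always, so the deputies can be fixed at $\bot$ one at a time.

We have reached the empty network. Its profile maps to $(x,w,\ell)=(e,\bot,(0,0))$, which is fixed by every $\rho_{i,b}$ and $\mu_{i,b}$ and has $d=e$. The stated bounds follow from the construction. $\square$

***Proof (proposition 7).*** Let $F:M\to N$ be a homomorphism over $C$. Write $\sigma\in\Sigma$ for the profiles of $M$. Let the players of $N$ have strategy sets $X_1,\dots,X_n$ and response sets $B_i$. If $n=0$, make the players of $M$ indifferent and delete them one at a time. Assume from now on that $n\ge1$.

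Let $Q$ consist of the players of $M$, with their rules unchanged, and further players $z_i\in X_i$ and $y_i\in X_i\sqcup\{\bot\}$. Put $d_i=y_i$ if $y_i\ne\bot$, and $d_i=z_i$ otherwise. The new rules are
$$z_i^+\in B_i(F\sigma),\qquad y_i^+\in\begin{cases}\{\bot\}&\text{if }d_{-i}=(F\sigma)_{-i},\\ B_i(d)&\text{otherwise.}\end{cases}$$
Let $Q_0$ be obtained by removing the players $z_i$ and substituting $F\sigma$ for $z$ in the rules for $y$. Then $F$ factors as
$$M\to Q_0\to Q\to N,\qquad\sigma\mapsto(\sigma,\bot),\quad(\sigma,y)\mapsto(\sigma,y,F\sigma),\quad(\sigma,y,z)\mapsto d.$$
We show that each factor is a $2$-decomposable homomorphism.

*The first factor.* The players $y_i$ of $Q_0$ form a network over $C\times\Sigma$, in which the all-$\bot$ profile is a response to itself for every parameter. Apply proposition 6, and adjoin the unchanged players of $M$ to each network in the resulting chain.

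*The second factor.* Ignore $y$ for the moment, and make the following steps. In all of them the added players read only the original profile $\sigma$.

1. Duplicate each player $j$ of $M$ by $\sigma_j\mapsto(\sigma_j,\sigma_j)$, giving the copy the response set $B_j^M(\sigma)$.
2. Add a player with one strategy, and merge the copies into it one at a time by taking products. The resulting player has strategy set $\Sigma$ and response set $B^M(\sigma)$.
3. Apply $F$ to this player, giving it strategy set $\prod_iX_i$ and response set $\prod_iB_i(F\sigma)$. This is a homomorphism because $F$ is one.
4. Split this player into $z_1,\dots,z_n$, one coordinate at a time.

Each step is a $2$-local homomorphism. Now adjoin the players $y_i$ at every stage, letting them respond as they do at the image of the current profile in $Q$. The maps are the identity on $y$, and their other components do not depend on $y$. So every stage is a network and every step remains a $2$-local homomorphism. The initial stage is $Q_0$.

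*The third factor.* If $d_{-i}=(F\sigma)_{-i}$, then $d_i^+=z_i^+\in B_i(F\sigma)=B_i(d)$. Otherwise $d_i^+=y_i^+\in B_i(d)$. The other players read $(y_i,z_i)$ only through $d_i$. So each pair can be merged into a player $d_i$ with response set $B_i(d)$. None of the merged players reads $\sigma$. Make the players of $M$ indifferent and delete them one at a time, leaving $N$. $\square$

***Proof (proposition 9).*** Let $s:\{0,1\}^T\to Z$ witness control by the proper subset $T$. Call $g_T(a,b)$ the **pattern** of $(a,b)$, and call the pair **strict** if $a_j\ne b_j$ for all $j\in T$. Since $U$ and $V$ project onto $\mathbb R^T$, we may prescribe the coordinates in $T$ freely.

Let $\varphi(a)$ and $\psi(b)$ be the greatest payoffs in $Z_0$ and $Z_1$, with value $-\infty$ for an empty set. Colour the patterns by $\chi$, where $s(\gamma)\in Z_{\chi(\gamma)}$. A pair whose pattern has colour $0$ satisfies $\varphi(a)\ge\psi(b)$, and one whose pattern has colour $1$ satisfies $\varphi(a)\le\psi(b)$.

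Every $a$, and every $b$, belongs to a strict pair of any given pattern. So if $\chi(\gamma)=0$, then $s(\gamma)$ has payoff $\varphi(a)$ at every $a$. If $\chi(\gamma)=1$, it has payoff $\psi(b)$ at every $b$. We may therefore assume that $s(\gamma)$ depends only on $\chi(\gamma)$. If $\chi$ depends on at most one coordinate, we are done.

Otherwise $\chi$ is not constant, so there are patterns $\gamma,\delta$ that differ in a single coordinate $j$, with $\chi(\gamma)=1$ and $\chi(\delta)=0$. Since $\chi$ is not a function of coordinate $j$ alone, there are also $\gamma',\delta'$ with $\chi(\gamma')=1$, $\chi(\delta')=0$ and $\gamma'_j=\delta'_j$. Thus no $i\in T$ satisfies
$$\gamma_i=\gamma'_i\ne\delta_i=\delta'_i.\tag{5}$$

Let $(a,b)$ be any strict pair of pattern $\gamma$. We claim that there are $a'\in U$ and $b'\in V$ with
$$g_T(a',b)=\delta,\qquad g_T(a',b')=\gamma',\qquad g_T(a,b')=\delta'.$$
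In coordinate $i$, read the four patterns as strict inequalities. They orient the edges of the four-cycle $a_i,b_i,a'_i,b'_i$, and the orientation is a directed cycle only when (5) holds. It is therefore acyclic and extends to a linear order. This order can be realised in $\mathbb R$ with the given $a_i$ and $b_i$, which proves the claim.

The colours of the four patterns now give
$$\varphi(a)\le\psi(b)\le\varphi(a')\le\psi(b')\le\varphi(a).$$
So $\varphi(a)=\psi(b)$ for every strict pair of pattern $\gamma$. Any two elements of $U$ form such pairs with a common $b$: choose $b_i$ above or below both of their $i$th coordinates, according to $\gamma_i$. Also every element of $V$ belongs to such a pair. Hence $\varphi$ and $\psi$ are the same constant. The element $s(\gamma)$ is then optimal everywhere, and the chooser is controlled by the empty set. $\square$
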